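# Monitors for Hidden Markov Models That Are Never Wrong

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitor for a hidden Markov model (HMM) reads observations and reports whether the conditional risk is low or high. Finite automata can do this correctly up to a fixed horizon, but in general not forever. We consider finite HMMs with a known initial state and a gap between the safe and the unsafe threshold, and we allow the verdict *unknown*. We ask for *sound* monitors, which give no wrong verdict on any trace, however long or improbable. First, every strongly connected HMM has, for every $\delta>0$, a finite sound monitor that at each time answers unknown with probability at most $\delta$. Second, one additional counter achieves the same for every HMM. Whether the counter can be dropped is undecidable. Third, if the bound on unknown is needed only up to time $h$, then $O(\log h)$ states suffice for each fixed HMM, thresholds and $\delta$, and this is tight. Monitors that must always answer can need $h^{\Omega(n)}$ states for an $n$-state HMM. Fourth, finite sound monitors can be synthesized in polynomial time, as programs whose memory is polynomial in the model and doubly logarithmic in $h$ and $1/\delta$.

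## 1 Introduction

A runtime monitor is part of the safety argument for the system that it watches. It should therefore be small, and its verdicts should be proved correct. When the system is stochastic and its sensors are imperfect, a standard model is a hidden Markov model (HMM), and the monitor must judge the *risk* of the hidden state given the observations so far [8, 16]. Such systems often run indefinitely. This paper asks: *Can a small automaton monitor an HMM forever without ever giving a wrong verdict?*

*What are correct monitors?* Van der Maas and Junges [12] call a trace safe if its risk is below one threshold and unsafe if its risk is above another. A finite automaton is correct if it raises an alarm on every unsafe trace, and on no safe trace, of length at most a horizon $h$. They verify and learn such automata, and list longer and unbounded traces as future work. Their monitors promise nothing after step $h$.

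*Illustrative toy example.* A machine is healthy or faulty from the start, with equal probability. Its sensor reports $+$ or $-$, with odds $4:1$ if it is faulty and $1:4$ if it is healthy. The risk depends on the difference between the two counts. A correct monitor must store this difference, so no finite automaton is correct forever.

A monitor can, however, store a *lower bound* on the evidence for the leading hypothesis, and give up if that bound reaches zero. This monitor is never wrong. If the bound is capped at a suitable multiple of $\log h$, it is still unlikely to give up within $h$ steps.

*What are sound monitors?* We add the verdict unknown, and call a monitor *sound* if its other verdicts are right on all traces of all lengths. Probability enters only in the demand that unknown be rare. Reading unknown as an alarm gives a monitor with no missed alarm on any trace and few false alarms.

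*Why is this difficult?* In general the monitor must follow a distribution over hidden states. Every update is rounded, and on rare traces the errors can grow without bound. Positive transition matrices contract these errors on all traces [6]. Strong connectivity does not, and it does not even make the filter forget its initial distribution [5, 9]. A sound monitor must therefore recognize, from its own memory, when its estimate can be trusted.

*Our approach.* Our monitors compute error certificates while they run. From a single recurrent start state, we show that these certificates usually succeed and that the monitor recovers when they fail. In a general HMM, the distribution is a mixture over start states. We freeze the mixture weights and add a *guard*, which certifies that all their later changes have a small sum.

*Contributions.* All upper bounds assume a known initial state and distinct thresholds.

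1. Every strongly connected HMM has finite sound monitors for which unknown is rare at every time (Thm. 1).
2. Every HMM has finite sound monitors that, with probability $1-\delta$, always answer during the first $h$ steps. Their memory is doubly logarithmic in $h/\delta$ (Thm. 2). Both of these constructions take polynomial time.
3. With one counter, the horizon disappears for every HMM. Capping the counter gives monitors with $O(\log h)$ states, where the constant depends on the HMM, the thresholds and $\delta$ (Thm. 3).
4. The order of the memory in $\delta$, and of the number of states in $h$, is optimal. It is undecidable whether a given HMM needs the counter (Thms. 4 and 5).

## 2 Formal Problem Statement

Vectors are rows indexed by states. We write $\langle f\rangle$ for the sum of the entries of $f$, $\|f\|$ for its $\ell_1$-norm, and $\overline f=f/\langle f\rangle$. The vectors $e_s$ and $1_U$ are the indicators of a state and of a set. Logarithms have base 2.

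### 2.1 Models

**Definition 1 (HMM).** An HMM consists of a finite set $S$ of states, an initial state $\iota$, a finite set $Z$ of observations, a rational risk function $r\colon S\to[0,1]$, and nonnegative rational matrices $(M_z)_{z\in Z}$ whose sum is stochastic.

In state $s$, the model emits $z$ and moves to $s'$ with probability $M_z(s,s')$. The HMMs of [12] take this form if each transition is labelled with the observation of its target and the risk is rescaled. Throughout, $n=|S|\ge2$, and $D\ge2$ is a common denominator of the transition probabilities.

For a word $w=z_1\cdots z_t$, put $M_w=M_{z_1}\cdots M_{z_t}$. Its nonzero entries are at least $D^{-t}$. Let $U\cdot w$ be the support of $1_UM_w$, and write $s\cdot w$ for $\{s\}\cdot w$. From a distribution $\mu$, the word $w$ is emitted with probability $\Pr_\mu(w)=\langle\mu M_w\rangle$. We write $\Pr_s$ if $\mu=e_s$, and $\Pr$ if $\mu=e_\iota$. The hidden state after $t$ observations is $X_t$.

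A *trace* is a word $\tau$ with $\Pr(\tau)>0$. Its *belief* is $\beta(\tau)=\overline{e_\iota M_\tau}$, and its *risk* is the expectation of $r$ under $\beta(\tau)$. A state is *recurrent* if it lies in a bottom strongly connected component (BSCC), and *transient* otherwise.

*Arithmetic.* We use the standard error bound for floating-point computation with nonnegative numbers [10, Lem. 13]. For $|w|\le T$, the vector $1_UM_w$ can be maintained letter by letter, each entry within a factor $1\pm\xi$, with $O(\log(nT/\xi)+\log\log D)$ bits per entry. In particular, zero entries are exact. A *test* of an inequality $a\le b$ between nonnegative quantities is a floating-point comparison that succeeds if $a\le b/2$ and fails if $a>b$.

### 2.2 Formal Problem Statement

Fix rational thresholds $0\le\lambda_s<\lambda_u\le1$ with gap $\gamma=\lambda_u-\lambda_s$. A trace is *safe* if its risk is below $\lambda_s$ and *unsafe* if its risk is above $\lambda_u$.

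**Definition 2 (Monitor).** A *finite monitor* is a complete deterministic finite automaton over $Z$ whose states are labelled *ok*, *alarm* or *unknown*. Its *memory* is the number of bits that encode a state.

A *one-counter monitor* also has a counter, initially zero, to which each transition adds a fixed integer. Once the counter is negative, the verdict is unknown forever. The counter has no other effect.

**Definition 3 (Sound, conclusive).** A monitor is *sound* if no unsafe trace gets ok and no safe trace gets alarm. For $h\in\mathbb N\cup\{\infty\}$, it is *$\delta$-conclusive up to $h$* if, at every time $t\le h$, its verdict is unknown with probability at most $\delta$.

> **Problem statements.** Given an HMM, thresholds $\lambda_s<\lambda_u$ and $\delta>0$:
> 1. Find a sound monitor that is $\delta$-conclusive up to $\infty$.
> 2. Given $h$, find a small finite sound monitor that is $\delta$-conclusive up to $h$.

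In both problems, soundness has no horizon.

Our monitors either answer unknown or produce a vector $\hat\beta$ with $\|\hat\beta-\beta(\tau)\|\le\gamma/2$. In the second case they answer alarm if $\sum_s\hat\beta(s)r(s)>(\lambda_s+\lambda_u)/2$, and ok otherwise. Every such monitor is sound.

A construction is *efficient* if the initial state, the transition function and the verdict are computable in time polynomial in the input size, with all numbers in binary.

## 3 Sound Monitors for Strongly Connected HMMs

**Theorem 1.** *For every strongly connected HMM, thresholds with gap $\gamma>0$, and integer $j\ge2$, there is a finite sound monitor that is $2^{-j}$-conclusive up to $\infty$. The construction is efficient, and the memory is*
$$O\big(n^4\log D+n\log(j/\gamma)\big).$$

*Outline of the proof.* The monitor keeps a set of states whose belief is provably not tiny, and periodically restarts a floating-point filter from this set. In Sec. 3.1 we give a certificate that the restarted filter has caught up with the true one. In Sec. 3.2 we find words that restore the set when it has been lost. We combine the two in Sec. 3.3.

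### 3.1 Certifying Contraction

A *family* is a nonempty set $x\cdot u$, where $x$ is recurrent and $u$ is a word. Two states are *siblings* if they lie in a common family. Define the alternating bilinear maps
$$B(f,g)=\langle g\rangle f-\langle f\rangle g,\qquad B_w(f,g)=B(fM_w,gM_w).$$
For nonzero $f,g\ge0$ we have $B(f,g)=\langle f\rangle\langle g\rangle(\overline f-\overline g)$.

In Sec. 4 we must also ignore differences that observations cannot detect. Let $K=\{d:\langle dM_w\rangle=0\text{ for all }w\}$ and $\|d\|_K=\min\{\|d'\|:d-d'\in K\}$. Then $KM_w\subseteq K$ and $|\langle dM_w\rangle|\le\|d\|_K\le\|d\|$. Put
$$\omega(w)=\max_{y,y'\text{ siblings}}\|B_w(e_y,e_{y'})\|,\qquad \omega_K(w)=\max_{y,y'\in S}\|B_w(e_y,e_{y'})\|_K .$$
Below, $\Omega$ stands for either $\omega$ or $\omega_K$.

**Lemma 1.** *(a) If $f,g\ge0$ are supported in one family, then $\|B_w(f,g)\|\le\omega(w)\|B(f,g)\|$. (b) For all words $v,w$, we have $\Omega(vw)\le\Omega(v)\Omega(w)$.*

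*Proof.* Assume $g\ne0$ and put $d=B(f,g)$. Then
$$B_w(f,g)=B_w(d,\overline g)=\sum_{y,y'}d(y)\,\overline g(y')\,B_w(e_y,e_{y'}),$$
which gives (a). If $d-d'\in K$, then $B_w(d-d',\overline g)=\langle\overline gM_w\rangle(d-d')M_w\in K$. Expanding with $d'$ in place of $d$ gives $\|B_w(f,g)\|_K\le\omega_K(w)\|B(f,g)\|_K$ for all $f,g\ge0$. For (b), take $f=e_yM_v$ and $g=e_{y'}M_v$. ∎

Put $\kappa=D^{12n^2}$ and $\phi_t=\sum_{|w|=t}\sqrt{\Omega(w)}$. The next lemma holds for every HMM and is proved in App. A.

**Lemma 2.** *For all $s,t\ge0$, we have $\phi_{s+t}\le\phi_s\phi_t$ and $\phi_t\le\sqrt2\,n$. Moreover, $\phi_\kappa\le1/8$.*

Computing $\Omega(v)$ for a long word would involve severe cancellation. We use an upper bound instead.

**Lemma 3.** *There is a function $\hat\Omega\ge\Omega$ such that*
$$\sum_{|v|=m}\sqrt{\hat\Omega(v)}\le4n\,2^{-\lfloor m/\kappa\rfloor}\qquad\text{for all }m.$$
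*For $|v|\le T$, it can be maintained with $O(n^4\log D+\log T)$ bits and polynomial time per letter.*

*Proof.* Cut $v$ into *segments* of length $\kappa$ and a shorter remainder. For such a piece $w$, let $a(w)=\max_y\Pr_y(w)$ and $\Omega^+(w)=\Omega(w)+(a(w)/8n)^2$.

Maintain $M_w$ with relative error $\xi$, a sufficiently small constant times $n^{-2}$. This takes $O(n^4\log D)$ bits. The vector $B_w(e_y,e_{y'})$ is a difference of two vectors of norm at most $a(w)^2$. Hence we obtain $\Omega(w)$ with additive error $O(\xi a(w)^2)$, and $\Omega^+(w)$ within a factor $1\pm\frac1{10}$.

This takes polynomial time. Siblings are found by reachability among pairs of states, and $K$ by linear algebra [17]. After scaling by $a(w)^{-2}$ and rounding to fixed point, $\|\cdot\|_K$ is the value of a linear program.

Choose a power of two $\alpha(w)\in[\Omega^+(w),4\Omega^+(w)]$, or $\alpha(w)=0$ if $M_w=0$. Let $\hat\Omega(v)$ be the product of $\alpha(w)$ over all pieces. Only its exponent is stored, and $\hat\Omega\ge\Omega$ by Lem. 1.

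Finally, $\sqrt{\alpha(w)}\le2\sqrt{\Omega(w)}+a(w)/4n$ and $\sum_{|w|=t}a(w)\le n$. By Lem. 2, the sum of $\sqrt{\alpha(w)}$ is at most $1/2$ for a segment and at most $4n$ for the remainder. ∎

Given an integer $i\ge2$ and a rational $\epsilon\in(0,1)$, fix the parameters
$$\rho=D^{-\kappa},\quad b=i+\kappa\lceil\log D\rceil+\lceil\log(10n^2/\epsilon)\rceil,\quad\theta=2^{-b},\quad L=3b\kappa.\tag{1}$$
Then $\theta\le2^{-i}\rho\epsilon/(10n^2)$ and $\log L=O(n^2\log D+\log(i/\epsilon))$.

**Definition 4 (Certified word).** A word $v$ is *$\Omega$-certified for $H\subseteq S$* if $1_HM_v\ne0$ and the test of $2n\hat\Omega(v)\le\theta^2\langle1_HM_v\rangle^2$ succeeds. In that case, $H[v]$ is the set of states $s$ for which the test of $2\theta\le\overline{1_HM_v}(s)$ succeeds.

**Lemma 4.** *Start the HMM in $y\in H$, and let $v$ be its first $m\ge L$ observations. With probability at least $1-5n^2\theta$, the word $v$ is $\Omega$-certified for $H$ and $X_m\in H[v]$.*

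*Proof.* If $v$ is not certified, then $\Pr_y(v)\le\langle1_HM_v\rangle\le2\sqrt{n\hat\Omega(v)}/\theta$. By Lem. 3, these words have total probability at most $8n^{3/2}\theta^2\le\theta$.

If $v$ is certified and $s\notin H[v]$, then $M_v(y,s)\le(1_HM_v)(s)\le4\theta\langle1_HM_v\rangle$. Summing over $s$ and $v$ gives at most $4n^2\theta$. ∎

### 3.2 Aligning Words

A word $w$ *aligns* a set $U$ if $s\cdot w\in\{\emptyset,\,U\cdot w\}$ for every $s\in U$. This is Kaijser's subrectangularity [9], required only of the rows in $U$. Every extension of an aligning word aligns $U$. If $w$ aligns $U$ and $f\ge0$ is supported in $U$, then
$$fM_w\ge D^{-|w|}\langle fM_w\rangle\,1_{U\cdot w}.\tag{2}$$
Indeed, this holds for $f=e_s$ and is linear in $f$. An aligning word thus bounds the new belief from below, whatever the old belief on $U$ was.

**Lemma 5.** *For every family $U$ and $y\in U$, some word $w$ of length $\kappa$ aligns $U$ and satisfies $y\cdot w\ne\emptyset$. In particular, $\Pr_y(w)\ge\rho$.*

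*Proof.* We extend $w$ in stages, starting from the empty word. Call $s\in U$ *full* if $s\cdot w=U\cdot w$, and *dead* if $s\cdot w=\emptyset$. Both properties persist under extension.

Suppose that $s$ is not dead, and pick $q\in s\cdot w$. Write the family $U\cdot w$ as $x\cdot u$ with $x$ recurrent and $|u|<2^n$. Since $q$ lies in the BSCC of $x$, we have $x\in q\cdot u'$ for some word $u'$ with $|u'|<n$. For $v=u'u$ we get $q\cdot v\supseteq U\cdot w\ni q$. The sets $q\cdot v^m$ therefore increase with $m$, and
$$q\cdot v^n=q\cdot v^{n+1}\supseteq U\cdot wv^n\supseteq s\cdot wv^n\supseteq q\cdot v^n\ne\emptyset.$$
So appending $v^n$ makes $s$ full and keeps $U\cdot w$ nonempty.

Do this first for $y$, and then for each remaining state that is not dead. The total length is at most $n^2(n+2^n)\le\kappa$. Pad the word along any path from $U\cdot w$. ∎

### 3.3 Trackers

**Lemma 6.** *For every HMM, recurrent state $x$, and $i,\epsilon$ as in (1), there is a finite automaton, the tracker of $x$, that after each word is either silent or outputs a vector. It satisfies:*

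*(a) If it outputs $\hat\beta$ after $u$, then $\Pr_x(u)>0$ and $\|\hat\beta-\overline{e_xM_u}\|\le\epsilon$.*

*(b) At every time, it is silent with $\Pr_x$-probability at most $2^{-i}$.*

*The construction is efficient and uses $O(n^4\log D+n\log(i/\epsilon))$ bits.*

*Proof.* Cut the input into *blocks* of length $L$, each consisting of segments of length $\kappa$. The tracker keeps the exact support $x\cdot u$ of the input $u$ read so far. At time $kL$ it also has a set $H_k$, starting with $H_0=\{x\}$. After the next block $v$, it applies the first rule that fits:

1. If the last segment $w$ of $v$ aligns the support $U$ at the start of $w$, then $H_{k+1}=U\cdot w$.
2. If $v$ is $\omega$-certified for $H_k$, then $H_{k+1}=H_k[v]$.
3. Otherwise, $H_{k+1}=\emptyset$.

Before time $L$, it outputs $\overline{e_xM_u}$ whenever this is defined. At a time in $[(k+1)L,(k+2)L)$, let $v$ be the input since time $kL$. The tracker outputs $\overline{1_{H_k}M_v}$ if $v$ is $\omega$-certified for $H_k$. In all other cases it is silent. Outputs are computed within $\epsilon/2$.

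The tracker stores a clock modulo $L$, a constant number of sets, the current segment matrix, and two vectors and two certificates for words of length at most $2L$. This gives the memory and time bounds.

*Accuracy.* We prove the following invariant for every input: if $H_k\ne\emptyset$, then the belief $\beta_k$ from $x$ at time $kL$ is defined, and $\beta_k\ge\theta1_{H_k}$. It holds for $k=0$.

Assume it for $k$, and let $v$ be certified for $H=H_k$. The vectors $\beta_k$ and $1_H$ are supported in one family, and $\|B(\beta_k,1_H)\|\le2n$. By Lem. 1,
$$\big\|\overline{\beta_kM_v}-\overline{1_HM_v}\big\|=\frac{\|B_v(\beta_k,1_H)\|}{\langle\beta_kM_v\rangle\langle1_HM_v\rangle}\le\frac{2n\,\hat\omega(v)}{\theta\langle1_HM_v\rangle^2}\le\theta.\tag{3}$$
So rule 2 preserves the invariant. Rule 1 preserves it by (2), since $\rho\ge\theta$. Now (3) gives (a).

*Silence.* Let $q_k=\Pr_x(X_{kL}\notin H_k)$, so that $q_0=0$. Whenever rule 1 applies, $H_{k+1}$ contains the hidden state. By Lem. 5, rule 1 applies with probability at least $\rho$, whatever happened before. If $X_{kL}\in H_k$, then by Lem. 4 the event $X_{(k+1)L}\notin H_{k+1}$ has conditional probability at most $5n^2\theta$. Therefore
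$$q_{k+1}\le(1-\rho)q_k+5n^2\theta,$$
and so $q_k\le5n^2\theta/\rho$ for all $k$. Applying Lem. 4 once more, the tracker is silent with probability at most $q_k+5n^2\theta\le10n^2\theta/\rho\le2^{-i}$. ∎

*Proof of Theorem 1.* The state $\iota$ is recurrent. Use its tracker with $i=j$ and $\epsilon=\gamma/2$, and answer unknown when the tracker is silent. ∎

The recovery probability $\rho$ is doubly exponentially small. The memory stays polynomial because making losses rarer than recoveries costs only $O(\log\log(1/\theta))$ bits per entry.

## 4 Sound Monitors for All HMMs

We now drop all assumptions on the graph of the HMM.

**Theorem 2.** *For every HMM, thresholds with gap $\gamma>0$, and integer $j\ge2$, there is a finite sound monitor that, with probability at least $1-2^{-j}$, never answers unknown during the first $2^j$ steps. The construction is efficient, and the memory is*
$$O\big(n^5\log D+n^2\log(j/\gamma)\big).$$

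**Theorem 3.** *For every HMM, thresholds with a positive gap, and $\delta>0$, there is a sound one-counter monitor that is $\delta$-conclusive up to $\infty$. For every $h\ge2$, there is also a finite sound monitor with $O(\log h)$ states that is $\delta$-conclusive up to $h$. The implied constant depends on the HMM, the thresholds and $\delta$.*

*Outline of the proofs.* We wait until the hidden state is probably recurrent, and start a tracker from every recurrent state. In Sec. 4.1 we combine their outputs with frozen weights, given a guard for these weights. The guards of Secs. 4.2 and 4.3 then yield Thms. 2 and 3.

### 4.1 From Guards to Monitors

Let $\epsilon=\gamma/12$, and fix times $T_0\le T_1$. Write a trace of length $t\ge T_0$ as $uv$ with $|u|=T_0$, and put $\mu=\beta(u)$. The posterior distribution of $X_{T_0}$ is
$$W_t(x)=\mu(x)\Pr\nolimits_x(v)/\Pr\nolimits_\mu(v),$$
and the belief is $\beta(uv)=\sum_xW_t(x)\,\overline{e_xM_v}$. If $e_xM_v=0$, we let $\overline{e_xM_v}$ be an arbitrary distribution.

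**Definition 5 (Guard).** A *guard* is a deterministic machine that reads the trace and may *fail*, permanently. It is *valid* if $\|W_t-W_{T_1}\|\le\epsilon$ on every trace of length $t\ge T_1$ on which it has not failed.

**Lemma 7.** *Suppose that a guard is valid and that $X_{T_0}$ is transient with probability at most $2^{-i}$. Then there is a sound monitor that consists of the guard, at most $n$ trackers with parameters $i,\epsilon$, and $O(n^2(\log(nT_1/\epsilon)+\log\log D))$ further bits. At each time, the probability that it answers unknown although the guard has not failed is at most $2^{1-i}/\epsilon$.*

*Proof.* Up to time $T_1$, compute the belief directly in floating point. At time $T_0$, start the tracker of every recurrent state. At time $T_1$, use $\mu$ and $M_v$ to compute and store a vector $\hat W\ge0$ with $\langle\hat W\rangle\le1$ and $\|\hat W-W_{T_1}\|\le\epsilon$.

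At time $t>T_1$, let $I_t$ be the set of states that are transient or have a silent tracker. Answer unknown if the guard has failed or $\hat W(I_t)>3\epsilon$. Otherwise use $\hat\beta=\sum_{x\notin I_t}\hat W(x)\hat\beta^x$, where $\hat\beta^x$ is the output of the tracker of $x$.

Replacing $W_t$ by $\hat W$ causes an error of at most $2\epsilon$. Dropping $I_t$ adds at most $3\epsilon$, and the trackers add at most $\epsilon$. The total is at most $\gamma/2$, so the monitor is sound.

If it answers unknown while the guard has not failed, then $W_t(I_t)>\epsilon$. The set $I_t$ is determined by the trace, so Lem. 6 gives $\mathbb E\,W_t(I_t)=\Pr(X_{T_0}\in I_t)\le2^{1-i}$. Markov's inequality finishes the proof. ∎

To obtain valid guards, cut the observations after time $T_0$ into blocks $w_1,w_2,\dots$ of some length $L$, and let $T_1=T_0+k_0L$.

**Lemma 8.** *Let $\Gamma$ satisfy $2\Gamma2^{-k_0}\le\epsilon$. A guard is valid if, for all $k\ge k_0$ and all words $w$ with $|w|\le L$,*
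$$\omega_K(w_1\cdots w_k)\le\Gamma\,2^{-k}\,\Pr\nolimits_\mu(w_1\cdots w_kw)^2\tag{4}$$
*holds whenever it has not failed on the trace $uw_1\cdots w_kw$.*

*Proof.* Let $v=w_1\cdots w_k$. Reading $w$ after $uv$ changes the weight of $x$ by
$$\frac{\mu(x)\sum_{x'}\mu(x')\,\langle B_v(e_x,e_{x'})M_w\rangle}{\Pr_\mu(v)\Pr_\mu(vw)}.$$
The total change is thus at most $\omega_K(v)/\Pr_\mu(vw)^2\le\Gamma2^{-k}$. Sum over $k\ge k_0$. ∎

### 4.2 A Finite Guard

*Proof of Theorem 2.* Take $i=2j+\lceil\log(4/\epsilon)\rceil$, the parameters (1), and $T_0=L$. Write $w_0$ for the first block $u$. The state $X_L$ is transient with probability at most $(1-D^{-n})^{\lfloor L/n\rfloor}\le2^{-i}$.

The guard starts with $G_0=\{\iota\}$. It fails as soon as $1_{G_k}M_w=0$ for a prefix $w$ of the current block $w_k$. It also fails if the completed block is not $\omega_K$-certified for $G_k$. Otherwise it sets $G_{k+1}=G_k[w_k]$.

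*Validity.* Let $m_l=\theta\langle1_{G_l}M_{w_l}\rangle$. As long as the guard has not failed,
$$\mu\ge\theta1_{G_1},\qquad 1_{G_l}M_{w_l}\ge m_l1_{G_{l+1}},\qquad\omega_K(w_l)\le m_l^2/2 .$$
Hence $\Pr_\mu(w_1\cdots w_kw)\ge\theta\,m_1\cdots m_k\,D^{-L}$. By Lem. 1, also $\omega_K(w_1\cdots w_k)\le2^{-k}(m_1\cdots m_k)^2$. This is (4) with $\Gamma=D^{2L}/\theta^2$. So the guard is valid for
$$k_0=2L\lceil\log D\rceil+2b+\lceil\log(2/\epsilon)\rceil .$$
Since $\log T_1=O(\log L)$, the memory and time bounds follow from Lems. 3, 6 and 7.

*Failure.* If $X_{kL}\in G_k$, the guard cannot fail inside block $w_k$. By Lem. 4, with probability at least $1-5n^2\theta$ it also passes the block and $X_{(k+1)L}\in G_{k+1}$. So it fails within $2^j$ steps with probability at most $5n^2\theta2^j\le2^{j-i}$. By Lem. 7, an unknown occurs within $2^j$ steps with probability at most $2^{j-i}+2^{j+1-i}/\epsilon\le2^{-j}$. ∎

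### 4.3 A Guard with One Counter

The previous guard fails at the first bad block. With a counter, good blocks can pay for bad ones.

*Proof of Theorem 3.* For a family $U$ and a word $w$ of length $L$ with $U\cdot w\ne\emptyset$, let $\ell(U,w)$ be the least nonzero entry of $1_UM_w$. Let $\Delta(U,w)$ be the largest integer $\Delta\le L$ with
$$2^{\Delta+1}\omega_K(w)\le\ell(U,w)^2.$$
Since $\ell(U,w)\ge D^{-L}$ and $\omega_K(w)\le2$, we have $\Delta(U,w)\ge-2L\log D-3$.

*Positive drift.* Let $y\in U$, draw $w$ from $\Pr_y$, and let $L\to\infty$ along multiples of $\kappa$. By Lem. 2, the words with $\omega_K(w)>4^{-L/\kappa}\Pr_y(w)^2$ have total probability at most $2^{L/\kappa}\phi_L\le4^{-L/\kappa}$.

Put $m=\lceil\sqrt L\rceil$. By Lem. 5, except with probability at most $(1-\rho)^m$, one of the last $m$ segments of $w$ aligns the set reached from $U$ at its start. In that case (2) gives $\ell(U,w)\ge D^{-m\kappa}\Pr_y(w)$.

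Thus $\Delta(U,w)\ge L/\kappa$ with probability $1-o(1)$, and always $\Delta(U,w)\ge-O(L)$. Fix $L$ so large that $\Delta(U,w)$ has expectation at least 1 for all $U$ and $y\in U$.

*The guard.* For recurrent $x$, let $U_k=x\cdot w_1\cdots w_k$. While $U_k\ne\emptyset$, put
$$c^x_k=\sum_{l=1}^k\Delta(U_{l-1},w_l).$$
Let $F_x$ be the event that $x$ is transient, or the set reached from $x$ becomes empty, or $c_k^x<0$ for some $k\ge k_0$.

The guard stores the trace up to time $T_1$ in its finite control. It then picks a state $x^*$ that maximizes $W_{T_1}$, keeps $c_k^{x^*}$ in the counter, and fails as soon as $F_{x^*}$ occurs. For this it needs to store only the current set and the current block.

*Validity.* Let $m_l=\ell(U_{l-1},w_l)$ for $x=x^*$. Since $\mu(x^*)\ge D^{-T_0}$, as long as the guard has not failed we have
$$\Pr\nolimits_\mu(w_1\cdots w_kw)\ge D^{-T_0-L}m_1\cdots m_k,\qquad\omega_K(w_1\cdots w_k)\le2^{-k-c_k^{x^*}}(m_1\cdots m_k)^2.$$
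So (4) holds with $\Gamma=D^{2T_0+2L}$, and the guard is valid for all large $k_0$.

*Failure.* Choose $\eta=2^{-i}$ with $i\ge2$ and $(6n+1+2/\epsilon)\eta\le\delta$. Choose $T_0$ so that $X_{T_0}$ is transient with probability at most $\eta$.

Given $X_{T_0}=x$ recurrent, the increments of $c^x_k$ are bounded and have conditional mean at least 1. By the Azuma–Hoeffding inequality, there is $a>0$ such that, for all $k,m$ and $N\ge0$,
$$\Pr\big(c^x_{k+m}-c^x_k<-N\mid X_{T_0}=x\big)\le e^{-a(m+N)}.\tag{5}$$
Hence $\Pr(F_{X_{T_0}})\le2\eta$ for large $k_0$.

The martingale $W_t$ converges almost surely to the posterior $W_\infty$ given all observations, and $W_{T_1}(x^*)\ge1/n$. So for large $k_0$, we have $W_\infty(x^*)\ge1/(2n)$ with probability at least $1-\eta$. Each $F_x$ depends only on the observations, and therefore
$$\Pr(F_{x^*})\le\eta+2n\,\mathbb E\sum_xW_\infty(x)\mathbf 1_{F_x}=\eta+2n\Pr(F_{X_{T_0}})\le(4n+1)\eta.\tag{6}$$
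Lemma 7 gives the first claim.

*Capping the counter.* Replace each counter value above $N$ by $N$. The guard can only fail earlier, so it remains valid. An additional failure within $h$ steps requires consecutive increments that sum to less than $-N$. For the true start state, (5) bounds the probability of this by $O(he^{-aN})$, which is at most $\eta$ for some $N=O(\log h)$.

Add this event to $F_x$. Then (6) bounds the failure probability up to time $h$ by $(6n+1)\eta$, and Lem. 7 applies again. The finite control does not depend on $h$, so the monitor has $O(\log h)$ states. ∎

## 5 Computational Complexity

In this section, $\lambda_s=1/3$ and $\lambda_u=2/3$. We first bound the size of monitors from below.

**Theorem 4.** *For every $k\ge1$, there is a strongly connected HMM with $2k+1$ states and five observations such that:*

*(a) A finite monitor that gives neither unknown nor a wrong verdict on traces of length at most $h$ has at least $\lfloor h/4k\rfloor^k$ states.*

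*(b) A finite sound monitor that is $2^{-j}$-conclusive up to $j$ has at least $\lfloor j/17k\rfloor^k$ states.*

*There is also an HMM with three states such that:*

*(c) A finite sound monitor that is $\frac12$-conclusive up to $h$ has at least $\frac15\log h$ states.*

By (a), Thm. 1 needs the verdict unknown. By (b), as $j\to\infty$, the memory in Thm. 1 is optimal up to a constant factor, and that in Thm. 2 up to a factor $O(n)$. By (c), Thm. 3 needs the counter, and its bound $O(\log h)$ is tight.

*Proof.* The states are $\iota$, with risk 0, and pairs $(p,\sigma)\in\mathbb Z_k\times\{0,1\}$, with risk $\sigma$. The state $\iota$ emits $\circ$ and moves to a uniformly chosen pair. The other transitions are as follows.

| Observation | Target | From $(0,1)$ | From $(0,0)$ | From $(p,\sigma)$, $p\ne0$ |
|---|---|---|---|---|
| $+$ | unchanged | 1/4 | 1/16 | 1/4 |
| $-$ | unchanged | 1/16 | 1/4 | 1/4 |
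| $!$ | unchanged | 3/16 | 3/16 | 0 |
| $\circ$ | $(p+1,\sigma)$ | 1/4 | 1/4 | 1/4 |
| $\#$ | $\iota$ | 1/4 | 1/4 | 1/4 |

For $c\in\{0,\dots,m-1\}^k$, let
$$u_c=\circ\,{+}^{2c_0}\circ{+}^{2c_1}\circ\cdots{+}^{2c_{k-1}}\circ .$$
Suppose that $c_l<c'_l$, and let $v=\circ^l\,!\,{-}^{2c_l+1}$. In the traces $u_cv$ and $u_{c'}v$, the letter $!$ forces the first pair to have $p=-l$. The odds of $\sigma=1$ are therefore $1/4$ after $u_cv$, and at least $4$ after $u_{c'}v$. So the first trace is safe and the second is unsafe.

Both traces have length at most $4km$ and probability greater than $2^{-17km}$. Take $m=\lfloor h/4k\rfloor$ in (a) and $m=\lfloor j/17k\rfloor$ in (b). The monitor must then answer correctly on both traces. Hence the $m^k$ words $u_c$ lead to distinct states.

For (c), take $k=1$ and turn the $\#$-transitions into self-loops. Every word in $\circ Z^*$ is then a trace. Each $+$ multiplies the odds by 4, each $-$ divides them by 4, and the other letters leave them unchanged.

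Let a sound monitor have $N$ states, and let a trace $u\in\circ Z^*$ lead to a state $q$ in a BSCC of the monitor. For every $m$, there are words $v,v'$ shorter than $N$ such that $u{+}^mv$ and $u{-}^mv'$ also lead to $q$. For large $m$, the first is unsafe and the second is safe. So $q$ is labelled unknown.

After the first letter, any $N$ consecutive steps lead into a BSCC with conditional probability at least $16^{-N}$. At time $1+N16^N$, the verdict is thus unknown with probability at least $1-1/e>1/2$. Hence $h\le N16^N\le32^N$. ∎

Strong connectivity is sufficient for dropping the counter. No decidable condition is both sufficient and necessary.

**Theorem 5.** *It is undecidable whether a given HMM has a finite sound monitor that is $\frac14$-conclusive up to $\infty$.*

*Proof.* Let $\mathcal P$ be a rational probabilistic automaton over $\Sigma$ with acceptance probabilities $p(w)$. It is undecidable whether $p(w)>1/2$ for some word $w$ [13, p. 190].

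Build an HMM from the states of $\mathcal P$ and a sink, all of risk 1, and two states $\iota,c$ of risk 0.

- The state $\iota$ emits $\circ$. It moves to $c$ or to the initial distribution of $\mathcal P$, with probability $1/2$ each.
- The state $c$ is absorbing. It emits each $a\in\Sigma$ with probability $1/(2|\Sigma|)$, and each of $\#$ and $\circ$ with probability $1/4$.
- A state of $\mathcal P$ emits each $a\in\Sigma$ with probability $1/(2|\Sigma|)$ and moves as in $\mathcal P$. It emits $\circ$ with probability $1/8$. It emits $\#$ with probability $3/8$ if it is accepting and $1/8$ otherwise. Both $\circ$ and $\#$ restart $\mathcal P$.
- With the remaining probability, a state of $\mathcal P$ emits $\bot$ and moves to the sink, which emits $\bot$ forever.

Consider traces without $\bot$. After the first letter, the odds of $\mathcal P$ against $c$ are 1. Letters of $\Sigma$ leave them unchanged, and $\circ$ halves them. The letter $\#$ multiplies them by $1/2+p(w)$, where $w$ is the word since the last restart.

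If $p(w)\le1/2$ for all $w$, these traces have risk at most $1/2$. The monitor that answers ok before the first $\bot$, and alarm from then on, is sound and always answers.

Now let $p(w)>1/2$, and take any finite sound monitor. With probability $1/2$, the HMM enters $c$. The monitor then almost surely reaches a BSCC of its transition graph restricted to $\Sigma\cup\{\#,\circ\}$. Let such a trace $u$ lead to a state $q$ of this BSCC. For every $m$, the state $q$ is also reached by traces $u\circ(w\#)^mv$ and $u\circ^mv'$, where $v,v'$ avoid $\bot$ and have bounded length. For large $m$, the first is unsafe and the second is safe. So $q$ is labelled unknown, and the probability of unknown eventually exceeds $1/4$. ∎

## 6 Related Work

*Model-based monitoring.* The monitoring problem, including the two thresholds, is that of van der Maas and Junges [12]. Other monitors perform inference at run time [8, 16], recently also on learned interval models with a cautious risk estimate [15]. Kiefer and Sistla [11] construct monitors that distinguish two HMMs with a small probability of error. Our monitors make no error about the risk on any trace.

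*Finite-memory estimation.* The closest guarantee on all traces that we know is due to Feng and Meng [6, Thm. 3.1]. They obtain accurate finite-state observers when the transition matrix is strictly positive. By Thm. 4(a), observers that always answer do not extend to strongly connected HMMs.

Without positivity, Sharan et al. [14] predict observations from short windows, and Chatterjee, Saona and Ziliotto [3] show that finite memory is nearly optimal in POMDPs with long-run average rewards. Both are guarantees on average. The proof in [3] also fixes weights after a finite prefix and then follows several supports. Section 4.1 uses a similar decomposition, and the guard makes it sound. Theorem 4(c) is related to the limits of hypothesis testing with finite memory [7].

*Filter stability and equivalence.* Kaijser [9] and Chigansky and van Handel [5] give conditions under which a filter forgets its initial distribution. We need no such condition, because a tracker compares only siblings. The map $B$ is a form of the exterior product used by Atar and Zeitouni [2]. The reverse martingale in App. A goes back to Kunita's maximal filter, as presented in [5]. Lemma 5 is related to transition classes in symbolic dynamics [1]. The space $K$ comes from equivalence checking [17]. Chen and Kiefer [4] use equivalence and martingale convergence to study distances between HMMs, and Kiefer [10] uses floating-point arithmetic on exponentially long words.

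## 7 Conclusion and Future Work

Given a gap between the thresholds, a monitor for an HMM can be right on all traces at the price of a rare unknown. Finite memory suffices for strongly connected models, and one counter suffices for all models.

Our constants are far from practical, and we report no experiments. We also prove no polynomial bound on the memory of the finite control in Thm. 3. Three questions remain. (1) Can that memory be made polynomial? (2) Can the factor $n^2$ in Thm. 2 be lowered to $n$? (3) Can the certificates serve as a teacher in the learning loop of [12], so that small sound monitors are found in practice?

## A Proof of Lemma 2

Submultiplicativity follows from Lem. 1. Since $\Omega(w)\le2\max_y\Pr_y(w)^2$, we also have $\phi_t\le\sqrt2\,n$.

Let $\|\cdot\|_*$ be the seminorm in the definition of $\Omega$. For each pair $(y,y')$ in that definition, put
$$E_t(y,y')=\sum_{|w|=t}\frac{\|B_w(e_y,e_{y'})\|_*}{\Pr_y(w)+\Pr_{y'}(w)},$$
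where $0/0=0$. Pairs with $y=y'$ contribute zero, so we assume $y\ne y'$. Let $J=D^{10n^2}$. We show below that some $t$ with $1\le t\le n^2J$ satisfies
$$E_t(y,y')\le n^2D^{2n^2}/\sqrt J\qquad\text{for all these pairs.}\tag{7}$$

This suffices. The right-hand side is at most $1/(8n^4)$, because $8n^6\le2^{3n^2}$. By the Cauchy–Schwarz inequality,
$$\phi_t\le\sum_{y,y'}\sqrt{2E_t(y,y')}\le\tfrac12 .$$
Since $\lfloor\kappa/t\rfloor\ge2^{n^2}$, it follows that $\phi_\kappa\le\sqrt2\,n\,2^{-2^{n^2}}\le1/8$.

### A.1 The Case $\Omega=\omega$

Let $k=n^2$. On each BSCC, consider the two-sided stationary chain $(X_l,Y_l)_{l\in\mathbb Z}$, where $Y_l$ labels the step from $X_{l-1}$ to $X_l$. Put
$$V_m=\overline{e_{X_{-m}}M_{Y_{-m+1}\cdots Y_0}} .$$
By the Markov property, $V_m$ is the law of $X_0$ given $(X_l)_{l\le-m}$ and $(Y_l)_{l\le0}$. These $\sigma$-algebras decrease with $m$, so $V_m$ is a reverse martingale. Its increments are orthogonal, and
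$$\sum_{l\ge1}\mathbb E\|V_{lk}-V_{(l+1)k}\|_2^2\le1.$$
There are at most $n$ BSCCs. So for some $1\le l\le J$, the $l$-th term is at most $n/J$ in all of them. With $t=lk$, we get $\mathbb E\|V_t-V_{t+k}\|\le n/\sqrt J$.

Let $y,y'$ be siblings. A shortest path among pairs of states gives a recurrent $x$ and a word $u$ with $y,y'\in x\cdot u$ and $|u|<k$. By extending this path backwards inside the BSCC, we may assume $|u|=k$. The stationary probability of $x$ is at least $D^{-n}/n$, since $x$ is reached in fewer than $n$ steps from a state of stationary probability at least $1/n$.

Let $|w|=t$, with $\Pr_y(w)$ and $\Pr_{y'}(w)$ both positive. For all other words, $B_w(e_y,e_{y'})=0$. Consider the event that $X_{-t-k}=x$, the next observations are $uw$, and $X_{-t}=y$. It has probability at least $\Pr_y(w)D^{-2n^2}/n$. On it, $V_t=\overline{e_yM_w}$ and $V_{t+k}=\overline{e_xM_{uw}}$. The corresponding event for $y'$ is disjoint and has the same value of $V_{t+k}$. By the triangle inequality,
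$$\mathbb E\|V_t-V_{t+k}\|\ge\frac{D^{-2n^2}}n\sum_w\min\big(\Pr\nolimits_y(w),\Pr\nolimits_{y'}(w)\big)\big\|\overline{e_yM_w}-\overline{e_{y'}M_w}\big\|.$$
The sum is at least $E_t(y,y')$, because $\min(a,a')\ge aa'/(a+a')$. This proves (7).

### A.2 The Case $\Omega=\omega_K$

We first show that every vector $d$ satisfies
$$\|d\|_K\le D^{2n^2}\sum_{|v|=n}|\langle dM_v\rangle|.\tag{8}$$
Let $\mathbf 1$ be the all-ones column. The span of the columns $M_v\mathbf 1$ with $|v|\le l$ grows strictly with $l$ until it stabilizes. So the span of all these columns has a basis $M_{v_1}\mathbf 1,\dots,M_{v_m}\mathbf 1$ with $m\le n$ and all $|v_l|<n$.

Choose $m$ rows on which this basis forms a nonsingular matrix. Its entries lie in $[0,1]$ and are multiples of $D^{-n}$. By Cramer's rule, the entries of its inverse are at most $(n-1)!\,D^{n^2}$ in absolute value. Hence some $d'$, supported on these rows, satisfies $d-d'\in K$ and
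$$\|d'\|\le n\cdot n!\,D^{n^2}\max_l|\langle dM_{v_l}\rangle|.$$
Each $\langle dM_{v_l}\rangle$ is the sum of $\langle dM_v\rangle$ over the extensions $v$ of $v_l$ of length $n$. Since $n\cdot n!\le2^{n^2}$, we obtain (8).

Now start the HMM in $y$ or $y'$, with probability $1/2$ each. Let $p_t$ be the posterior probability of having started in $y$, after $t$ observations. It is a martingale in $[0,1]$, so
$$\sum_{l\ge1}\mathbb E(p_{(l+1)n}-p_{ln})^2\le\tfrac14 .$$
There are at most $n^2$ pairs. So some $t=ln$ with $1\le l\le J$ satisfies $\mathbb E|p_{t+n}-p_t|\le n/(2\sqrt J)$ for all of them. By Bayes' rule and (8),
$$2\,\mathbb E|p_{t+n}-p_t|=\sum_{|w|=t}\sum_{|v|=n}\frac{|\langle B_w(e_y,e_{y'})M_v\rangle|}{\Pr_y(w)+\Pr_{y'}(w)}\ge D^{-2n^2}E_t(y,y').$$
This proves (7), and with it Lem. 2. ∎
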